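\documentclass[aps,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Gap ratios of mixed Wigner surmises of any size:\\
exact results for integer $\beta$ and a logarithmic correction for $2\times$GSE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a finite formula for the gap-ratio distribution of every mixed Wigner surmise with non-negative integer Dyson indices, for any number of blocks and eigenvalues.
It consists of algebraic functions and solid angles. It is elementary for up to five eigenvalues, for $3+3$ eigenvalues with equal indices, and for $4+4$ eigenvalues with odd indices.
For a fixed number of GOE, GUE or GSE blocks of the same class, variance and size $n$, we also find the large-$n$ limit of the distribution, averaged over the whole spectrum.
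The $L^1$ error is $O(1/n)$ for GOE blocks, for GUE blocks and for a single GSE block.
For two GSE blocks it is of exact order $(\ln n)/n$, and we compute the leading term.
\end{abstract}
\maketitle

\section{Introduction}

The levels of a chaotic Hamiltonian are expected to follow the Gaussian orthogonal, unitary or symplectic ensemble (GOE, GUE, GSE), with Dyson index $\beta=1,2,4$.
When a symmetry is left unresolved, one sees instead several independent spectra on top of each other.
With two sectors, the resulting statistics are called $2\times$GOE, $2\times$GUE and $2\times$GSE.
A convenient probe of such spectra is the ratio $r$ of two consecutive gaps \cite{OH}, which needs no unfolding.

Atas \emph{et al.} obtained the distribution of $r$ for one block of three levels \cite{Atas1}.
They later treated one block of four or five levels with $\beta=1,2,4$, and gave multiple integrals for larger sizes \cite{Atas2}.
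Fremling \cite{Fremling} used computer algebra to find closed forms for mixtures with at most four levels in total and integer $\beta\le4$.
He observed that $2+2$ levels describe $2\times$GOE and $2\times$GUE well but fail for $2\times$GSE, where his simulations with $n+n$ levels converge slowly.
Larger mixtures were left open. One of them is the $3+3$ surmise at $\beta=3$, which numerically is very close to $2\times$GSE.

For infinite spectra, Giraud \emph{et al.} \cite{Giraud} expressed the ratio distribution of a mixture through the two-gap distribution of one block, and evaluated it with a three-level approximation for the latter.
For one infinite GUE block there is a Fredholm determinant formula \cite{Atas1}, which Nishigaki reduced to differential equations \cite{Nishi1}.
For one block, finite-size corrections of order $1/n$ were seen numerically in the Gaussian case \cite{Atas1}, and corrections of order $n^{-4}$ were found in the circular unitary ensemble \cite{Nishi2}.
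Rigorous convergence results for the related spacing distribution at $\beta=1,4$ are in Ref.~\cite{Schubert}.

This paper removes the bounds on the number of levels and on the integers $\beta$ in Ref.~\cite{Fremling}.
It also proves that the equal mixtures with $\beta=1,2,4$ converge, and that $2\times$GSE converges more slowly than the other two by at least a logarithm.
The logarithm comes from the known oscillation of the GSE level density \cite{KB,FFG}.
This oscillation averages out in one block, but two blocks of equal size oscillate in phase.

Section~\ref{sec:surmise} fixes the notation, Section~\ref{sec:large} compares the surmises with their limits, and Section~\ref{sec:exact} gives the closed forms.
The proofs are in the two appendices, and Table~\ref{tab} lists the results.

\begin{table}[h]
\begin{tabular}{|l|l|l|c|}
\hline
Levels & Indices & Result & Eqn.\\
\hline
any mixture & integers $\ge0$ & finite sum over solid angles & \eqref{eq:closed}\\
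at most 5 in total & integers $\ge0$ & elementary & \eqref{eq:closed}, \eqref{eq:angles}\\
$3+3$ & equal integers $\ge0$ & elementary & \eqref{eq:closed}, \eqref{eq:angles}\\
$4+4$, or one block of at most 8 & odd & elementary & \eqref{eq:closed}, \eqref{eq:angles}\\
\hline
$n+\dots+n$ & $\beta=1$ or $\beta=2$ & error $O(1/n)$ & \eqref{eq:rate12}\\
$n+n$ & $\beta=4$ & error of exact order $(\ln n)/n$ & \eqref{eq:rate4}\\
\hline
\end{tabular}
\caption{The surmises treated here. Errors are $L^1$ distances to the limit $n\to\infty$.\label{tab}}
\end{table}

\section{The Wigner Surmise}\label{sec:surmise}

A block of $n$ levels with index $\beta$ has the joint density \cite{Mehta}
\begin{equation}
\frac{1}{Z_{n,\beta}}e^{-\sum_j\lambda_j^2}\prod_{i<j}|\lambda_i-\lambda_j|^\beta,\qquad
Z_{n,\beta}=\frac{\pi^{n/2}}{2^{\beta n(n-1)/4}}\prod_{j=1}^n\frac{\Gamma(1+j\beta/2)}{\Gamma(1+\beta/2)}.
\end{equation}

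\subsection{Mixed Surmises}

Take $m$ independent blocks with sizes $N_\alpha$ and indices $\beta_\alpha$, and let $N=\sum_\alpha N_\alpha\ge3$.
Order all the levels as $g_1<\dots<g_N$ and put $s_i=g_{i+1}-g_i$.
As in Ref.~\cite{Fremling}, the mixed surmise $P^{\vec N}_{\vec\beta}(r)$ is the density of $s_{k+1}/s_k$ on $(0,\infty)$, averaged over $k=1,\dots,N-2$.

The ordered levels have the density $Z^{-1}\Phi(g)e^{-\sum_i g_i^2}$, where
\begin{equation}
\Phi(g)=\sum_{\Lambda_1,\dots,\Lambda_m}\ \prod_\alpha\ \prod_{\substack{i<j\\ i,j\in\Lambda_\alpha}}(g_j-g_i)^{\beta_\alpha},
\qquad Z=\prod_\alpha\frac{Z_{N_\alpha,\beta_\alpha}}{N_\alpha!}.
\label{eq:Phi}
\end{equation}
The sum runs over the ways of splitting $\{1,\dots,N\}$ into sets $\Lambda_\alpha$ of sizes $N_\alpha$.
For integer indices, $\Phi$ is a homogeneous polynomial in the gaps, of degree
\[
d=\tfrac12\sum_\alpha\beta_\alpha N_\alpha(N_\alpha-1).
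\]

\subsection{Three consecutive levels}

For large equal blocks with $\beta=1,2,4$ we use correlation functions instead.
Given a smooth kernel $S$ and points $y_1<\dots<y_k$, let $\rho[S]=\det[S(y_i,y_j)]$ if $\beta=2$.
If $\beta=1,4$, let $\rho[S]$ be the Pfaffian of the antisymmetric $2k\times2k$ matrix that agrees above its diagonal with $[K(y_i,y_j)]$, where
\begin{equation}
K(u,v)=\begin{pmatrix}\partial_vS(u,v)&S(u,v)\\ -S(v,u)&\ \int_v^uS(z,v)\,dz-\frac12\delta_{\beta1}\sgn(u-v)\end{pmatrix}.
\label{eq:K}
\end{equation}
We extend $\rho[S]$ symmetrically to unordered points, and set it to $1$ on the empty set.
For $s,t>0$ and $X\subset\{-s,0,t\}$ define
\begin{equation}
J_X[S]=\sum_{k\ge0}\frac{(-1)^k}{k!}\int_{(-s,t)^k}\rho[S](X,y_1,\dots,y_k)\,d^ky,\qquad
T[S](s,t)=\sum_{X_1,\dots,X_m}\prod_{\alpha=1}^mJ_{X_\alpha}[S].
\label{eq:T}
\end{equation}
The last sum runs over the $3^m$ ways of distributing $-s,0,t$ among the blocks.

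Suppose that each block has the correlation functions $\rho[S]$.
By inclusion and exclusion, $J_X$ is then the density for a block to have levels at $X$ and no others in $(-s,t)$.
Hence $T$ is the density of three consecutive levels of the mixture at $-s,0,t$. This is the bookkeeping of Ref.~\cite{Giraud}.
We pass from gaps to ratios with the map
\[
(\Pi T)(r)=\int_0^\infty s\,T(s,rs)\,ds,
\]
which does not increase the $L^1$ norm.

\section{Comparison to the asymptotic distributions}\label{sec:large}

Let $\chi=1$ for $\beta=1,2$ and $\chi=2$ for $\beta=4$, and put
\[
S_0(u,v)=\frac{\sin(u-v)}{\chi\pi(u-v)},\qquad T_0=T[S_0].
\]
For $\beta=4$ we also need the second-order response to a density wave that is common to all blocks,
\begin{equation}
T_2=\frac1{2\pi}\int_0^{2\pi}\frac12\,\partial_\varepsilon^2\,T\big[S_0(u,v)+\varepsilon\cos(\theta+u)\big]\Big|_{\varepsilon=0}\,d\theta .
\label{eq:T2}
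\end{equation}

\begin{theorem}\label{thm:large}
Fix $\beta\in\{1,2,4\}$ and $m\ge1$. Let $P_n=P^{n,\dots,n}_{\beta,\dots,\beta}$ be the surmise with $m$ blocks of $n$ levels.
Then $P_\infty=(\chi\pi/m)\,\Pi T_0$ is a probability density. As $n\to\infty$, with errors in the norm of $L^1(0,\infty)$,
\begin{align}
P_n&=P_\infty+O(1/n)&&(\beta=1,2),\label{eq:rate12}\\
P_n&=P_\infty+\frac{\ln n}{n}\,Q+O(1/n),\qquad Q=\frac{\Pi T_2}{12\pi m}&&(\beta=4).\label{eq:rate4}
\end{align}
The function $Q$ is continuous and integrable on $[0,\infty)$.
For $m=1$ it vanishes identically, and for $m=2$ it satisfies $Q(0)>0$.
\end{theorem}

In particular, $P^{n,n}_{4,4}$ becomes exact at large $n$, as was expected in Ref.~\cite{Fremling}.
Its distance to the limit is asymptotic to $\|Q\|_1(\ln n)/n$, with $\|Q\|_1>0$.
For each sufficiently small fixed $r_0>0$, it overestimates the probability of $r<r_0$ by an amount of that order.
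Since the errors are in $L^1$, the expansions also hold for the average of any bounded function of $r$, such as $\tilde r=\min(r,1/r)$.

The mechanism is as follows.
About $k$ levels away from the nearest edge, the GSE density carries a wave of relative amplitude of order $k^{-1/2}$.
Averaging over a period removes the terms linear in this wave, but not the products of waves from two blocks.
Those add up to $\sum_{k\le n}1/k\approx\ln n$, which is then divided by the number of ratios.
The proof in Appendix~\ref{app:large} shows that all other corrections, including those from the edges, add up to $O(1)$.

\section{Analytical Results}\label{sec:exact}

We return to arbitrary sizes, and let all $\beta_\alpha$ be non-negative integers.

\subsection{General mixtures}

Fix $k$ and substitute $s_{k+1}=rs_k$. The remaining gaps are labeled by $G_k=\{1,\dots,N-1\}\setminus\{k+1\}$.
They define a positive definite matrix $A=A(k,r)$ through
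\[
\sum_{i,j\in G_k}A_{ij}s_is_j=\frac1N\sum_{i<j}(g_j-g_i)^2 .
\]
For $F\subset G_k$, let $A_F$ be the principal submatrix and let $\Delta_F=\frac14\sum_{i,j\in F}(A_F^{-1})_{ij}\partial_i\partial_j$.
Let $H$ act on polynomials in the gaps by deleting the constant term and dividing each monomial of degree $l\ge1$ by $2l$.
Working downward from $F=G_k$, define polynomials in $(s_i)_{i\in F}$ by
\begin{equation}
f_{G_k}=s_k\Phi,\qquad u_F=e^{-\Delta_F}He^{\Delta_F}f_F,\qquad
f_F=\sum_{i\in G_k\setminus F}\big(A_{F\cup\{i\}}^{-1}\nabla u_{F\cup\{i\}}\big)_i\Big|_{s_i=0},
\label{eq:rec}
\end{equation}
and put $R_{k,F}(r)=(e^{\Delta_F}f_F)(0)$.
The exponential series terminate, so only finitely many differentiations and no integrations are involved.

Let $\Omega_{k,F}(r)$ be the probability that a centered Gaussian vector with covariance $A_F^{-1}$ has only positive entries.
This is a normalized solid angle in $|F|$ dimensions.
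In terms of the correlation coefficients $c_{ij}$ of $A_F^{-1}$, its classical values for $|F|=0,1,2,3$ are
\begin{equation}
1,\qquad\frac12,\qquad\frac14+\frac{\arcsin c_{12}}{2\pi},\qquad
\frac18+\frac{\arcsin c_{12}+\arcsin c_{13}+\arcsin c_{23}}{4\pi}.
\label{eq:angles}
\end{equation}
Finally, we use the abbreviation
\[
D_{ab}(r)=a+br^2+ab(1+r)^2 .
\]
The polynomials $2\gamma$, $d_{344}$ and $d_{443}$ of Ref.~\cite{Fremling} are $D_{11}$, $D_{21}$ and $D_{12}$.

\begin{theorem}\label{thm:exact}
For any block sizes with $N\ge3$ and any non-negative integers $\beta_\alpha$,
\begin{equation}
P^{\vec N}_{\vec\beta}(r)=\frac{1}{(N-2)Z}\sum_{k=1}^{N-2}\ \sum_{F\subset G_k}
\frac{\pi^{(|F|+1)/2}\,R_{k,F}(r)\,\Omega_{k,F}(r)}{\sqrt{N\det A_F}} .
\label{eq:closed}
\end{equation}
The terms have the following properties.
\begin{enumerate}
\item[(i)] $N\det A_F$ is either a constant or an integer multiple of some $D_{ab}$ with $a,b\ge1$ and $a+b<N$.
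Each $R_{k,F}$ is a polynomial in $r$ with rational coefficients, divided by a product of such $D_{ab}$.
\item[(ii)] $R_{k,F}=0$ unless $|F|+N+d$ is odd.
\item[(iii)] If all $\beta_\alpha$ are odd, then $R_{k,F}=0$ unless $2|F|\le N+m-1$.
\end{enumerate}
\end{theorem}

As a check, take four independent levels and $k=1$.
Then $u_{\{1,3\}}=s_1/2$, and the non-zero coefficients are $R_{1,\{3\}}=3/(2D_{11})$ and $R_{1,\{1\}}=-(1+2r)/(2D_{11})$.
Adding the mirror term $k=2$ gives
\[
P_0^4(r)=\frac{3}{\pi D_{11}}\Big(2\sqrt3-\frac{1+2r}{\sqrt{D_{12}}}-\frac{2+r}{\sqrt{D_{21}}}\Big),
\]
in agreement with Ref.~\cite{Fremling}.

\subsection{Elementary mixtures}

\begin{corollary}
For non-negative integer indices, only the elementary angles \eqref{eq:angles} occur in \eqref{eq:closed} in each of the following cases:
\begin{enumerate}
\item[(a)] $N\le5$;
\item[(b)] $N=6$ with $d$ even, which includes every $P^{3,3}_{\beta,\beta}$;
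\item[(c)] $P^{4,4}_{\beta,\beta'}$ with $\beta,\beta'$ odd, and $P^N_\beta$ with $\beta$ odd and $N\le8$.
\end{enumerate}
If $N=4$ and $d$ is even, as for every $P^{2,2}_{\beta,\beta}$ and $P^4_\beta$, the surmise is an algebraic function of $r$.
\end{corollary}

Indeed, $|F|\le N-2$ gives (a).
If $N$ and $d$ are even, then (ii) leaves only odd $|F|$, which gives (b) and the last claim.
In case (c), property (iii) gives $|F|\le3$ for $N\le7$ and $|F|\le4$ for $N=8$.
For $N=8$ the degree $d$ is $6(\beta+\beta')$ or $28\beta$, so (ii) removes $|F|=4$.

\section{Summary and Discussion}

Every mixed surmise with non-negative integer indices is given by the finite sum \eqref{eq:closed}.
In particular, the surmise $P^{3,3}_{3,3}$ singled out in Ref.~\cite{Fremling} is an elementary function.
Its coefficients are determined by \eqref{eq:rec}, and we have not tabulated them.

For equal blocks, Theorem~\ref{thm:large} shows that $2\times$GSE converges at a different rate from $2\times$GOE, $2\times$GUE and the GSE itself.
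This fits the slow convergence seen in Ref.~\cite{Fremling}, although an asymptotic result does not fix the error at $n=2$.
We have not shown that the bound \eqref{eq:rate12} is attained, or that $Q\ne0$ for $m\ge3$.
The coefficient $\int\tilde r\,Q\,dr$ of the logarithm in $\langle\tilde r\rangle$ also remains to be evaluated.

\appendix

\section{The large-$n$ expansion}\label{app:large}

This appendix proves Theorem~\ref{thm:large}.
Ratios are scale invariant, so we use the weight $e^{-\lambda^2/2}$ for $\beta=1$ and keep $e^{-\lambda^2}$ for $\beta=2,4$.
The constants $C,c>0$ depend only on $\beta$ and $m$, and may change from line to line.
We write $O_L(\delta)$ for a quantity bounded by $\delta\exp(CL^{4/3})$, and a bar for the average over an angle $\theta$.
For $\beta=1,2$ we set $T_2=0$.

\subsection{The finite kernels}

Let $\varphi_i$ be the orthonormal Hermite functions.
Put $\ell=n-1,\ n,\ 2n$ for $\beta=1,2,4$ respectively, and let $\varphi=\varphi_\ell$ and $\nu=2\ell+1$. Then $\varphi''=-(\nu-x^2)\varphi$.

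We use two known facts.
First, the even-numbered levels of a GOE block of size $2n+1$ form a GSE block of size $n$, for the weights above \cite{FR}.
Second, the correlation functions of one block are $\rho[S]$ with the following kernels \cite{Mehta,TW,AFNM}.
For $\beta=2$, $S(x,y)=\sum_{i<\ell}\varphi_i(x)\varphi_i(y)$. For $\beta=1,4$,
\[
\chi S(x,y)=\sum_{i\le\ell}\varphi_i(x)\varphi_i(y)+\sqrt{\tfrac{\ell+1}8}\,\varphi(x)\int\sgn(y-z)\varphi_{\ell+1}(z)\,dz ,
\]
with the extra term $\varphi(x)/\int\varphi$ if $\beta=1$ and $n$ is odd.

Let $W(x,y)=[\varphi(x)\varphi'(y)-\varphi'(x)\varphi(y)]/[2(x-y)]$.
The Christoffel--Darboux formula and the relations $\sqrt{2\ell}\,\varphi_{\ell-1}=x\varphi+\varphi'$ and $\sqrt{2\ell+2}\,\varphi_{\ell+1}=x\varphi-\varphi'$ give
\begin{equation}
\chi S(x,y)=W(x,y)+\begin{cases}-\frac12\varphi(x)\varphi(y),&\beta=2,\\[2pt]
\varphi(x)\big[b+\frac12\int_0^yz\varphi(z)\,dz\big],&\beta=1,4.\end{cases}
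\label{eq:S}
\end{equation}
Here $b=0$ for odd $\ell$. For $\ell=2j$,
\[
b=\tfrac12\varphi(0)-Y_j+\frac{\delta_{\beta1}}{\int\varphi},\qquad Y_j=\sqrt{j+\tfrac12}\int_0^\infty\varphi_{2j+1}.
\]
To estimate $b$, recall that $\varphi_{2j}(0)=(-1)^j\pi^{-1/4}\sqrt{w_j}$ and $\int\varphi_{2j}=\sqrt{2\pi}\,|\varphi_{2j}(0)|$, where
\begin{equation}
w_j=4^{-j}\binom{2j}{j}=\frac{2+O(j^{-2})}{\sqrt{\pi(4j+1)}}.
\label{eq:w}
\end{equation}
Integrating $\varphi_{2j}'=\sqrt j\,\varphi_{2j-1}-\sqrt{j+1/2}\,\varphi_{2j+1}$ over $(0,\infty)$ gives, by induction,
\[
\sqrt{w_j}\,Y_j=\pi^{-1/4}\sum_{i\le j}(-1)^iw_i=\pi^{-1/4}2^{-1/2}+O(w_j).
\]
Thus both $Y_j$ and $1/\int\varphi$ equal $\frac12\nu^{1/4}+O(\nu^{-1/4})$, and
\begin{equation}
b=-\tfrac12\delta_{\beta4}\,\nu^{1/4}+O(\nu^{-1/4}).
\label{eq:b}
\end{equation}

\subsection{Local expansion}

For $|x|<\sqrt\nu$ define
\[
p=\sqrt{\nu-x^2},\qquad \eta=\frac{\sqrt\nu}{p^3},\qquad\kappa=\frac{x}{p^3},\qquad\xi=\int_0^xp .
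\]
The quantities $|\kappa|$, $p^{-2}$ and $1/\nu$ are all at most $\eta$.
Call the pair $(x,L)$ \emph{admissible} if $L\ge L_0$ and $\eta\le\exp(-L^{3/2})$, where $L_0$ is a sufficiently large constant.
For such $x$ put $\tilde p=(p^2-\delta_{\beta2})^{1/2}$ and
\[
S_x(u,v)=\tilde p^{-1}S(x+u/\tilde p,\ x+v/\tilde p).
\]
The rescaled levels $\tilde p(\lambda_j-x)$ have the correlation functions $\rho[S_x]$.

\begin{lemma}\label{lem:kernel}
There is a phase $\theta(x)$ such that, for admissible $(x,L)$, we have $d\theta/d\xi=1+O(\eta^2)$ and
\[
S_x=S_0+\varepsilon V_\theta+\kappa U_\theta+O_L(\eta^{3/2})\qquad\text{in }C^3([-L,L]^2).
\]
For $\beta=1,4$, $V_\theta=\cos(\theta+u)$ and $\varepsilon=\chi^{-1}b\sqrt{2/\pi}\,p^{-3/2}$.
For $\beta=2$, $V_\theta=\cos(2\theta+u+v)$ and $\varepsilon=-1/(2\pi p^2)$.
The function $U_\theta(u,v)$ does not depend on $n$ or $x$. It is smooth and $2\pi$-periodic in $\theta$, and it and its derivatives grow at most polynomially in $u,v$.
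\end{lemma}

By \eqref{eq:b}, the amplitude satisfies
\begin{equation}
\varepsilon=O(\eta)\quad(\beta=1,2),\qquad
\varepsilon^2=\frac{\eta}{8\pi}\big(1+O(\nu^{-1/2})\big)\quad(\beta=4).
\label{eq:eps}
\end{equation}

\begin{proof}
We use the Liouville--Pr\"ufer transformation.
The function $\psi=\sqrt p\,\varphi$ obeys $\psi_{\xi\xi}=-(1+q)\psi$, where $q=(2\nu+3x^2)/(4p^6)=O(\eta^2)$.
Write $\psi=\varrho\cos\theta$ and $\psi_\xi=-\varrho\sin\theta$ with $\varrho>0$. Then
\[
\theta_\xi=1+q\cos^2\theta,\qquad(\varrho^2+q\psi^2)_\xi=q_\xi\psi^2 .
\]
Since $q$ increases with $|x|$, the logarithm of $\varrho^2+q\psi^2$ changes by at most $q(x)$ between $0$ and $x$.
Moreover, $\varrho(0)^2=2/\pi+O(\nu^{-2})$ by \eqref{eq:w}; for odd $\ell$ use $\varphi'(0)=\sqrt{2\ell}\,\varphi_{\ell-1}(0)$.
Hence $\varrho^2=2/\pi+O(\eta^2)$, and in particular $|\varphi|\le Cp^{-1/2}$.

Now fix $x$ and let $f(u)=\sqrt{\pi p/2}\,\varphi(x+u/p)$, with $p=p(x)$. Then
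\[
f''=-\Big(1-2\kappa u-\frac{u^2}{p^4}\Big)f,\qquad f(0)=\cos\theta+O(\eta^2),\qquad f'(0)=-\sin\theta+\frac\kappa2\cos\theta+O(\eta^2).
\]
Substitution and Gronwall's inequality give, in $C^5([-2L,2L])$,
\[
f(u)=\cos(\theta+u)+\frac\kappa2\big[u\cos(\theta+u)+u^2\sin(\theta+u)\big]+O_L(\eta^2).
\]

We first rescale \eqref{eq:S} with $p$ in place of $\tilde p$.
The kernel $W$ becomes $[f(u)f'(v)-f'(u)f(v)]/[\pi(u-v)]$.
The division by $u-v$ costs one derivative. So in $C^3$ this equals $\chi S_0$, plus $\kappa$ times a function of the type $U_\theta$, plus $O_L(\eta^2)$.
The term $b\varphi$ becomes $\chi\varepsilon f(u)=\chi\varepsilon\cos(\theta+u)+O_L(\eta^{3/2})$.

For the integral term, write $z\varphi=-a\varphi''$ with $a(z)=z/p(z)^2$.
We have $|a'|\le2\nu p^{-4}$ and $|a''|\le8\nu|z|p^{-6}$. Two integrations by parts therefore give
\[
\int_0^xz\varphi\,dz=-\frac{x\varphi'(x)}{p^2}+O(\nu p^{-9/2}).
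\]
After adding the integral from $x$ to $x+v/p$, the rescaled term is
\[
\frac\kappa\pi f(u)\Big[-f'(0)+\int_0^vf\Big]+O_L(\eta^2)=\frac\kappa\pi\cos(\theta+u)\sin(\theta+v)+O_L(\eta^2).
\]
This is a further contribution to $U_\theta$, and the cases $\beta=1,4$ are done.

For $\beta=2$, the last term of \eqref{eq:S} becomes
\[
-\frac{\cos(u-v)+\cos(2\theta+u+v)}{2\pi p^2}+O_L(\eta^2).
\]
Passing from $p$ to $\tilde p$ is a dilation by $1+1/(2p^2)+O(\eta^2)$.
It adds $\cos(u-v)/(2\pi p^2)+O_L(\eta^2)$ to the kernel, which cancels the first cosine.
\end{proof}

\begin{lemma}\label{lem:series}
Let $L\ge1$, and let $\hat S$ be a complex kernel with $\|\hat S-S_0\|\le1/L$ in $C^3([-L,L]^2)$.
For $s+t\le L$, the series $J_X[\hat S]$ converge uniformly in $\hat S,s,t$. Their sums and their first derivatives in $s$ and $t$ are $O_L(1)$.
\end{lemma}

\begin{proof}
Apart from the sign function, the entries of \eqref{eq:K} and their derivatives $\partial_u$, $\partial_v$, $\partial_u\partial_v$ are bounded by $C$.
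Order the integration points as $y_1<\dots<y_k$. For each $i$, subtract the original rows of $y_i$ from those of $y_{i+1}$.
The new entries are $O(y_{i+1}-y_i)$, except in the boundedly many columns of $y_i$, $y_{i+1}$ and $X$, where they are $O(1)$.
The new rows thus have norm at most $C[1+\sqrt k\,(y_{i+1}-y_i)]$. The boundedly many other rows have norm at most $C\sqrt{k+1}$.
Hadamard's inequality, the identity $\mathrm{Pf}^2=\det$ and the inequality of arithmetic and geometric means give, for $k\ge1$,
\[
|\rho[\hat S](X,y_1,\dots,y_k)|\le C^{k+1}\big(1+L/\sqrt k\big)^k .
\]
Therefore
\[
|J_X|\le C\sum_k\frac{(CL)^k}{k!}+C\sum_k\frac{(CL^2)^k}{(k!)^{3/2}}=O_L(1),
\]
because $\sum_kz^k/(k!)^{3/2}\le\exp(\frac32z^{2/3})$ for $z\ge0$.

A derivative in $s$ or $t$ can act on the integration domain, which adds one fixed point to $X$.
It can also act on a point of $X$, which gives at most two determinants or Pfaffians in which only the rows and columns of that point are changed.
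The same estimate applies in both cases.
\end{proof}

In particular, $J_X$ and $T$ extend continuously to $s,t\ge0$, and they are analytic in the kernel on this ball.
By Cauchy's estimates, their first and second derivatives with respect to the kernel at $S_0$ have norm $O_L(1)$.
On the ball of half the radius, the Taylor remainder after second order is $O_L(\|\hat S-S_0\|^3)$.
For admissible $(x,L)$, the kernel $S_x=S_0+O_L(\eta^{1/2})$ lies in the smaller ball.
With \eqref{eq:eps} we get, on $s+t\le L$,
\begin{equation}
T[S_x]=T_0+\varepsilon T^V_\theta+\kappa T^U_\theta+\delta_{\beta4}\,\varepsilon^2T^{VV}_\theta+O_L(\eta^{3/2}).
\label{eq:Taylor}
\end{equation}
The coefficients do not depend on $n$ or $L$. They and their first derivatives in $\theta,s,t$ are $O_L(1)$.
Since $T^V_\theta$ is linear in $V_\theta$, we have $\overline{T^V_\theta}=0$. For $\beta=4$, Eqn.~\eqref{eq:T2} says that $\overline{T^{VV}_\theta}=T_2$.

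\subsection{Averaging over a period}

A \emph{cell} $I$ is an interval of $x$ on which $\xi$ runs through $[(2i-1)\pi,(2i+1)\pi]$ for some integer $i$.
Let $\eta_I=\max_I\eta$, and let $p_I,\kappa_I,\varepsilon_I$ be the values at $\xi=2i\pi$.
We call $(I,L)$ admissible if $(x,L)$ is admissible for all $x\in I$. Put
\[
\mu_I=\int_I\tilde p\,dx,\qquad T_I=\int_IT[S_x]\,\tilde p\,dx\ \ge0 .
\]
Then $T_I\,ds\,dt$ is the mean number of consecutive triples with middle level in $I$ and rescaled gaps in $ds\,dt$.

We have $d\ln p/d\xi=-\kappa$ and $d\kappa/d\xi=O(\eta^2)$.
So, within an admissible cell, $p$, $\eta$ and $\varepsilon$ change by factors $1+O(\eta_I)$, while $\kappa$, $\tilde p/p$ and $\theta-\xi$ change by $O(\eta_I^2)$.
Integrating \eqref{eq:Taylor} gives
\begin{equation}
T_I=\mu_I\Big(T_0+\kappa_I\overline{T^U_\theta}+\varepsilon_I^2T_2\Big)+O_L(\eta_I^{3/2})\qquad(s+t\le L).
\label{eq:cell}
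\end{equation}
The next two lemmas control the region $s+t>L$.

\begin{lemma}\label{lem:gap}
Let $(I,L)$ be admissible. The mean number of levels in $I$ with an empty interval of length $L/(3p_I)$ on at least one side is at most $Ce^{-cL^2}$.
In particular, $\iint_{s+t>L}T_I\le Ce^{-cL^2}$.
\end{lemma}

\begin{proof}
First take one block with $\beta=1,2$. Its density $\mathcal P$ has the weight $e^{-\beta\lambda^2/2}$.
Let $E(a)$ be the probability that $(x-a,x+a)$ is empty.
For the vector field $v_j=1/(\lambda_j-x)$ one computes
\[
\frac{\operatorname{div}(v\mathcal P)}{\mathcal P}=\Big(\frac\beta2-1\Big)\sum_jv_j^2-\frac\beta2\Big(x+\sum_jv_j\Big)^2-\frac\beta2(2n-x^2)\le-\frac\beta2(p^2-1).
\]
By the divergence theorem, the integral of $\operatorname{div}(v\mathcal P)$ over $\{\min_j|\lambda_j-x|>a\}$ equals $E'(a)/a$. Hence
\[
E(a)\le\exp\big[-\beta(p^2-1)a^2/4\big].
\]
For $\beta=4$, realize the block as the even-numbered levels of a GOE block of size $2n+1$, which has the same $\nu$.
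An interval without GSE levels contains at most one GOE level. So one of its halves contains none, and the GOE bound applies.

A cell has length at most $7/p_I$.
A level as in the statement is therefore the first or the last one in $I$.
Its presence also forces one of the two intervals of length $L/(4p_I)$ adjacent to $I$ to be empty.
On these intervals $p^2-1\ge p_I^2/2$, so this event has probability at most $Ce^{-cL^2}$.
\end{proof}

\begin{lemma}\label{lem:decay}
For all $s,t\ge0$, we have $|T_0(s,t)|+|T_2(s,t)|\le Ce^{-c(s+t)^2}$.
\end{lemma}

\begin{proof}
Let $L$ be large and $\Sigma=\{L-2<s+t<L\}$.
The central cell has $\kappa_I=0$ and $\eta_I\asymp1/\nu$. Whenever it is admissible, \eqref{eq:cell} and Lemma~\ref{lem:gap} give
\[
\iint_\Sigma|T_0+\varepsilon_I^2T_2|\le Ce^{-cL^2}+O_L(\nu^{-3/2}).
\]
Since $T_0$ and $T_2$ do not depend on $\nu$, we may choose $\nu$ freely.
Letting $\nu\to\infty$ gives $\iint_\Sigma|T_0|\le Ce^{-cL^2}$.
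For $\beta=4$ it follows that $\iint_\Sigma|T_2|\le C\nu e^{-cL^2}+O_L(\nu^{-1/2})$.
The admissible choice $\nu\asymp e^{cL^2/2}$ bounds this by $Ce^{-cL^2/5}$.

Both functions and their gradients are bounded on $\Sigma$ by some $M=O_L(1)$.
Suppose that one of them has modulus $z$ at a point with $s+t=L-1$.
Its modulus is then at least $z/2$ on a quarter disc of radius $z/(2M)$ inside $\Sigma$.
So $z^3$ is at most $CM^2$ times the integral just bounded, which proves the claim.
\end{proof}

\subsection{Summing over the spectrum}

Let $B=[-x_0,x_0]$ be the union of the cells with $\eta_I\le\exp(-L_0^{3/2})$.
Since $|d\eta^{-1}/d\xi|\le3$, we have $\eta(x_0)\asymp1$, that is, $p(x_0)\asymp\nu^{1/6}$. Consequently
\[
\sum_{I\subset B}\eta_I^{5/4}\le C\nu^{5/8}\int_Bp^{-11/4}dx=O(1).
\]
In each cell we use \eqref{eq:cell} with $L_I=(\ln\eta_I^{-1})^{2/3}$, and Lemmas~\ref{lem:gap} and~\ref{lem:decay} on $s+t>L_I$.
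The $L^1$ error of the cell is $O_{L_I}(\eta_I^{3/2})+Ce^{-cL_I^2}=O(\eta_I^{5/4})$.
The mirror cells $I$ and $-I$ have the same $\mu_I$ and $L_I$ but opposite $\kappa_I$, so the terms with $\kappa_I$ cancel exactly. Thus, in $L^1$,
\[
\sum_{I\subset B}T_I=M_0T_0+M_2T_2+O(1),\qquad M_0=\sum_{I\subset B}\mu_I,\qquad M_2=\sum_{I\subset B}\mu_I\varepsilon_I^2 .
\]
We have $0\le p-\tilde p\le1/p$ and $\int_{x_0}^{\sqrt\nu}p=O(1)$, so
\[
M_0=\pi\nu/2+O(1)=\chi\pi n+O(1).
\]
For $\beta=4$, Eqn.~\eqref{eq:eps} gives
\[
M_2=\frac1{8\pi}\int_B\frac{\sqrt\nu\,dx}{\nu-x^2}+O(1)=\frac1{8\pi}\ln\frac{(\sqrt\nu+x_0)^2}{p(x_0)^2}+O(1)=\frac{\ln n}{12\pi}+O(1).
\]

It remains to count the triples whose middle level lies outside $B$.
Apply the same cell averaging to Lemma~\ref{lem:kernel} at $u=v=0$. It shows that the mean number of levels in $B$ is
\[
m\int_BS_x(0,0)\,\tilde p\,dx=\frac{mM_0}{\chi\pi}+O(1)=mn+O(1).
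\]
So on average only $O(1)$ levels lie outside $B$, and in $L^1$
\[
(mn-2)P_n=M_0\,\Pi T_0+M_2\,\Pi T_2+O(1).
\]
This proves \eqref{eq:rate12} and \eqref{eq:rate4}.
As an $L^1$ limit of probability densities, $P_\infty$ is a probability density.
By Lemma~\ref{lem:decay}, $Q$ is continuous and integrable.

\subsection{The coefficient of the logarithm}

Let $\beta=4$, and consider the kernel $S_0+\varepsilon\cos(\theta+u)$.
The perturbation of the matrix $[K(y_i,y_j)]$ is $\varepsilon(\mathbf a\mathbf b^T-\mathbf b\mathbf a^T)$.
Here $\mathbf a$ has the entries $(\cos(\theta+y_i),\sin(\theta+y_i))$ at the point $y_i$, and $\mathbf b$ has the entries $(0,1)$.
Since $(\mathbf a\wedge\mathbf b)^2=0$, every Pfaffian is affine in $\varepsilon$, and so is every $J_X$.
For $m=1$ this gives $T_2=0$, and hence $Q=0$.

Now let $m=2$ and $t\to0$.
The matrix kernel is continuous and satisfies $K(v,u)=-K(u,v)^T$, so the Pfaffian vanishes when two points coincide.
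The points $0$ and $t$ must therefore belong to different blocks, which leaves four equal terms in \eqref{eq:T}.
Write
\[
h(s)=J_{\{0\}}(s,0)=h_*(s)+\varepsilon h_\theta(s).
\]
Differentiating the series gives $h'=-J_{\{-s,0\}}$. Hence $T(s,0)=-4hh'$, and
\[
T_2(s,0)=-2\,\frac{d}{ds}\,\overline{h_\theta(s)^2}.
\]

To integrate by parts we need the decay of $h_\theta$.
For the finite block, $J_{\{0\}}[S_x](L,0)=h_*(L)+\varepsilon h_\theta(L)+O_L(\eta)$.
This is the non-negative density of levels with an empty interval of rescaled length $L$ to their left.
Lemma~\ref{lem:gap}, for one block and the central cell, gives
\[
\overline{|h_*(L)+\varepsilon_Ih_\theta(L)|}\le Ce^{-cL^2}+O_L(1/\nu),\qquad|\varepsilon_I|\asymp\nu^{-1/2}.
\]
The two choices of $\nu$ made in Lemma~\ref{lem:decay} now give Gaussian decay of $h_*$, and then of $\overline{|h_\theta|}$.
As $h_\theta$ is a linear combination of $\cos\theta$ and $\sin\theta$, the same holds for $\overline{h_\theta^2}$. Therefore
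\begin{equation}
Q(0)=\frac1{24\pi}\int_0^\infty s\,T_2(s,0)\,ds=\frac1{12\pi}\int_0^\infty\overline{h_\theta(s)^2}\,ds .
\end{equation}
This is positive, because $h_\theta$ is continuous and $h_\theta(0)=\cos\theta$. Theorem~\ref{thm:large} is proved.

\section{A recursive reduction to solid angles}\label{app:exact}

This appendix proves Theorem~\ref{thm:exact}.
Reducing Gaussian moments on an orthant to its faces is a standard device for truncated normal distributions \cite{Tallis,KR}.
We do it in a way that commutes with isometries, which is what yields (iii).

\paragraph{The formula.}
Let $\bar g$ be the mean level. Then $\sum_ig_i^2=N\bar g^2+\frac1N\sum_{i<j}(g_j-g_i)^2$, and the change from the levels to $\bar g$ and the gaps has unit Jacobian.
Integrating over $\bar g$, and over $s_{k+1}$ against $\delta(r-s_{k+1}/s_k)$, gives
\[
P^{\vec N}_{\vec\beta}(r)=\frac{\sqrt{\pi/N}}{(N-2)Z}\sum_k\mathcal I_{G_k}[s_k\Phi],\qquad
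\mathcal I_F[f]=\int_{(0,\infty)^F}f\,e^{-s^TA_Fs}\,ds .
\]
Let $\mathcal E=\sum_is_i\partial_i$. From $[\mathcal E,\Delta_F]=-2\Delta_F$ we get $e^{-\Delta_F}(2\mathcal E)e^{\Delta_F}=2\mathcal E-4\Delta_F$.
The definition of $u_F$ then gives $(2\mathcal E-4\Delta_F)u_F=f_F-R_{k,F}$, or equivalently
\[
(f_F-R_{k,F})\,e^{-s^TA_Fs}=-\operatorname{div}\big(e^{-s^TA_Fs}A_F^{-1}\nabla u_F\big).
\]
Integrating over the orthant, we find
\[
\mathcal I_F[f_F]=R_{k,F}\,\mathcal I_F[1]+\sum_{i\in F}\mathcal I_{F\setminus\{i\}}\big[(A_F^{-1}\nabla u_F)_i|_{s_i=0}\big].
\]
Sum this over all $F\subset G_k$. By \eqref{eq:rec}, the boundary terms cancel every left-hand side except that of $F=G_k$.
Since $\mathcal I_F[1]=\pi^{|F|/2}\Omega_{k,F}/\sqrt{\det A_F}$, we obtain \eqref{eq:closed}.

\paragraph{Property (i).}
Setting $s_i=0$ for $i\in G_k\setminus F$ merges the levels into clusters.
Call a cluster \emph{free} if it contains none of $g_k,g_{k+1},g_{k+2}$.
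If $k\notin F$, then $A_F$ does not depend on $r$, and there are $|F|$ free clusters.
If $k\in F$, there are $|F|-1$ free clusters, with sizes $n_i$ and positions $y_i$.
Let $a$ and $b$ be the sizes of the clusters of $g_k$ and $g_{k+2}$, and let $x=g_{k+1}$. Then
\[
N\bar g^2+s^TA_Fs=a(x-s_k)^2+x^2+b(x+rs_k)^2+\sum_in_iy_i^2 .
\]
The two sets of coordinates are related with unit Jacobian. Comparing determinants gives $N\det A_F=D_{ab}\prod_in_i$.
The entries of $A$ and the coefficients of $\Phi$ are polynomials in $r$ over the rationals, and \eqref{eq:rec} divides only by integers and by these determinants. This proves (i).

\paragraph{Property (ii).}
Under $s\to-s$, the polynomial $f_{G_k}$ has the parity of $d+1$.
The operators $\Delta_F$ and $H$ preserve parity, and each step down in \eqref{eq:rec} reverses it.
Thus $f_F$ has the parity of $d+1+(N-2-|F|)$. If this is odd, then $e^{\Delta_F}f_F$ vanishes at the origin.

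\paragraph{Property (iii).}
The recursion is linear, so we may replace $\Phi$ by a single term of \eqref{eq:Phi}.
Suppose that $F$ has more than $m$ free clusters consisting of one level.
Two of these levels belong to the same block. Let $\tau$ be the linear map of the gaps induced by exchanging them.
Since the indices are odd, $\tau$ changes the sign of our term.

The map $\tau$ fixes $s^TAs$, $s_k$, $s_{k+1}$ and every $s_i$ with $i\in G_k\setminus F$.
For each $F'\supset F$ it is therefore an isometry of $(\mathbb R^{F'},A_{F'})$, and it commutes with $\Delta_{F'}$ and $H$.
For $i\in F'\setminus F$ it also commutes with $(A_{F'}^{-1}\nabla)_i$, which is the derivative along the metric gradient of the invariant function $s_i$.
By downward induction, every $f_{F'}$ with $F'\supset F$ is odd under $\tau$. Hence $R_{k,F}=0$.

A non-zero coefficient thus requires that at most $m$ free clusters be single levels.
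There are at least $|F|-1$ free clusters, and together they contain at most $N-3$ levels.
So $2(|F|-1)-m\le N-3$, which is (iii).

\end{document}
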